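# Randomized Restart Scheduling for Sequential Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sequential change detectors, from generalized likelihood ratio rules to e-detectors, start a new copy of a sequential test at every step, so their memory grows with the stream. When the size of the change is unknown, geometric restart grids reduce the number of live copies to order $\log A$, where $A$ is the required mean time to a false alarm. In this paper, we determine how many copies a black-box reduction from testing to detection needs. With $m$ copies, the best possible inflation of Pollak's detection delay is $A^{1/(2^{m+1}-1)}$, up to a factor $O(\log^2A)$. For tests satisfying a natural regularity condition there is a sharp threshold. With $(1+o(1))\log_2\log A$ copies the delay grows by only a factor $1+o(1)$, uniformly over signal strengths. With $(1-\delta)\log_2\log A$ copies it can grow by more than any power of $\log A$. Randomization is essential, since deterministic reductions need $\Omega(\log A)$ copies to lose only a constant factor.

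## 1 Introduction

The standard way to monitor a stream for a change of distribution is the reduction of Lorden [8]. It starts a copy of a sequential test at every step and raises an alarm as soon as one copy rejects. The delay is at most the expected stopping time of the test, whatever the post-change distribution. The same restart construction underlies e-detectors [15], detectors built from confidence sequences [14], and recent distribution-free procedures [4, 13]. Its weakness is that $t$ copies must be stored and updated at step $t$.

Reducing this cost is a long-standing concern [6, 16]. Window-limited rules [7, 18] keep only the most recent copies, but the window must be as long as the delay of the weakest change of interest. Lorden and Pollak [9] obtain asymptotic optimality with three registers, but for exponential families and a change whose size is fixed as $A\to\infty$. Methods that adapt to all signal strengths keep logarithmically many candidates, chosen on a geometric grid [6, 10] or by pruning a parametric likelihood [12]. To our knowledge, it was open whether a general reduction can use fewer than logarithmically many copies without losing in delay.

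In this paper we settle this question for Pollak's delay criterion. First, we introduce BACKOFF, a random restart schedule that works with any budget $m$. It loses roughly $A^{1/3}$ with one copy, $A^{1/7}$ with two, and $A^{1/15}$ with three. Second, we introduce NAP, which keeps almost all time scales asleep and lets a scale stay awake only while short pilot tests support it. NAP has the first-order delay of the full reduction with $(1+o(1))\log_2\log A$ copies, exponentially fewer than a geometric grid. Third, we prove that both the exponent of BACKOFF and the leading constant in the budget of NAP are optimal among black-box reductions. Sect. 7 compares these results with existing methods.

## 2 Background

In this section, we introduce the notation and the model.

**Notation.** Throughout, $A$ is larger than a universal constant, $\Lambda=\lceil\log_2A\rceil$, and $H=\lfloor A/8\rfloor$. We write $C$ for universal constants and $\log$ for the natural logarithm. A *block of length $s$* is a set of steps $\{is+1,\dots,(i+1)s\}$ with $i\ge0$. The $\sigma$-field $\mathcal F_t$ is generated by the observations $X_{1:t}$ and the coins drawn by the detector up to step $t$. It is trivial for $t\le0$.

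**Change detection.** Without a change, the stream has a law $P$ in a known class $\mathcal P$, and may be dependent. Under $P_{\nu,Q}$, the first $\nu$ observations follow $P$. The later ones are i.i.d. from an unknown $Q$ and independent of the past. A detector with alarm time $T$ is *$A$-valid* if $\mathbb E_PT\ge A$ for all $P\in\mathcal P$. Its delay in the sense of Pollak [11] is
$$J(Q)=\sup_{P\in\mathcal P}\ \sup_{\nu\ge0}\ \mathbb E_{P_{\nu,Q}}[\,T-\nu\mid T>\nu\,],$$
where the expectation includes the detector's coins.

**Tests.** We assume nothing about the tests beyond their level.

**Definition 1.** A *test family* consists of stopping rules $N(B)\ge1$, nondecreasing in $B\ge1$, and batch tests $\phi_s\in\{0,1\}$ that read $s$ observations. For all $P\in\mathcal P$ and $t\ge0$, copies started at step $t+1$ satisfy
$$P(N(B)<\infty\mid X_{1:t})\le 1/B,\qquad P(\phi_s=1\mid X_{1:t})\le1/4 .$$
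We let $\tau_Q(B)=\mathbb E_QN(B)$. We let $\sigma_Q$ be the least $s_0\ge1$ such that $Q(\phi_s=1)\ge3/4$ for all $s\ge s_0$.

Any e-process that is valid from every starting point gives such a family. Let $N(B)$ be the first time it reaches $B$ and let $\phi_s=\mathbb I\{N(4)\le s\}$. Then $\sigma_Q\le\lceil4\tau_Q(4)\rceil$.

**Definition 2.** An *$m$-copy detector* may discard and start copies of the tests at the beginning of each step, and stores at most $m$ of them. Every stored copy then reads the new observation. The detector accesses the data only through the decisions of its copies. Its other memory and its randomness are unrestricted.

Our benchmark is the reduction with unlimited copies.

**Proposition 1** (Lorden [8]). *Suppose that the laws in $\mathcal P$ are i.i.d. Start a copy of $N(A)$ at every step and stop at the first rejection. This detector is $A$-valid and has $J(Q)\le\tau_Q(A)$ for every $Q$.*

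**False alarms.** For the analysis, we let detectors keep running after an alarm, and $T$ is the first alarm. The next lemma gives validity and controls the conditioning on $T>\nu$.

**Lemma 1.** *Suppose that every alarm at a step $u$ is attributed to an origin in $(u-H,u]$. Suppose also that for all $t,x\ge0$,*
$$P(\text{some alarm has its origin in }(t,t+x]\mid\mathcal F_t)\le\frac{x+H}{4A}.\tag{1}$$
*Then $\mathbb E_PT\ge A$, and $P(T>t-H)\le2P(T>t)$ for all $t$.*

## 3 Restarts with Backoff

A change with $\tau_Q(A)\approx b$ is caught by a copy that starts after the change and is kept for about $b$ steps. Since $b$ is unknown, there are up to $\Lambda$ dyadic scales to serve with only $m$ slots. Serving each scale independently at random is not enough. Once in a while long runs would fill every slot, and a large change would then wait for them to end. BACKOFF (Alg. 1) prevents this by making admission doubly exponentially harder as the slots fill.

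Assume $m\le\lceil\log_2\Lambda\rceil$, leaving any further slots unused, and set
$$r=\max\{16,\ A^{1/(2^{m+1}-1)}\},\qquad f_j=r^{1-2^j},\qquad q_j=\frac{f_j}{r\Lambda},\qquad L_j=Af_{j+1}.$$
We use the blocks whose length is a power of two not exceeding $L_0=A/r$. Any two of them are nested or disjoint. The *load* $o(I)$ of a block $I$ is the number of selected blocks that strictly contain it.

> **Algorithm 1: BACKOFF.** At each step $t$:
> 1. Consider the blocks $I$ that start at $t$, from longest to shortest. Draw $U_I$ uniformly from $[0,1]$ and let $j=o(I)$.
> 2. If $j<m$, $|I|\le L_j$ and $U_I\le q_j$, select $I$. Start a copy of $N(A)$ and keep it until $I$ ends.
> 3. Raise an alarm if a copy rejects. Independently, raise a *clock* alarm with probability $1/(16A)$.

At most $m$ selected blocks contain any given step. Because $f_{j+1}=f_j^2/r$, high loads are very rare.

**Lemma 2.** *For every block $I$ and every $j\ge0$, $\mathbb P(o(I)\ge j)\le f_j$.*

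At load $j$ we wait about $1/q_j$ blocks for a selection. Each load therefore contributes about $f_j/q_j=r\Lambda$ blocks to the expected wait. To state this precisely, let $\Gamma_u$ be the time from step $u$ to the first later alarm raised by the clock or by a copy started after $u$.

**Lemma 3.** *$\Gamma_u$ is a function of $X_{u+1},X_{u+2},\dots$ and of the coins drawn after step $u-H$. If these observations are i.i.d. from $Q$, then $\mathbb E\Gamma_u\le Cr\Lambda^2\tau_Q(A)$.*

**Theorem 1.** *For every test family and every $m\ge1$, BACKOFF is an $A$-valid $m$-copy detector. For every $Q$,*
$$J(Q)\le C\,A^{1/(2^{m+1}-1)}\,\Lambda^2\,\tau_Q(A).$$

With $\lceil\log_2\Lambda\rceil$ copies the loss is polylogarithmic. In the next section we remove it.

## 4 Restarts with Pilots

BACKOFF keeps every copy for its full length, even when the data give it no support. Yet a constant amount of evidence is available after $\sigma_Q$ steps, which is typically a fraction of order $1/\Lambda$ of $\tau_Q(A)$. NAP (Alg. 2) uses this gap to pay for the $\Lambda$ scales.

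Given an integer $12\le k\le\Lambda$, set
$$\theta=\lceil\Lambda^{12/k}\rceil,\qquad\lambda=\frac{k}{60\,\theta\Lambda},\qquad h=45\lceil\log_2\Lambda\rceil,\qquad G=\Lambda^5 .$$
The *scales* are the powers $s=1,\theta,\theta^2,\dots$ not exceeding $A/\Lambda^6$. There are at most $\Lambda$ of them, and $2\le\theta\le\Lambda$. All scales are initially asleep.

> **Algorithm 2: NAP.** Run BACKOFF with $\lceil\log_2\Lambda\rceil$ slots and its own coins. In $k$ further slots, do the following for each scale $s$.
> 1. *Wake.* At the start of each block of length $s$, mark the block with probability $\lambda$. If it is marked and $s$ is asleep, wake $s$ and begin a pilot.
> 2. *Pilot.* Run $\phi_s$ on this block and the following ones, scoring $+1$ for a rejection and $-1$ otherwise. Go to sleep as soon as the total score after a block is at most zero. The pilot *passes* if it survives $h$ blocks.
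> 3. *Confirm.* After a pass, run a new copy of $N(A/s)$ for at most $Gs$ steps. Raise an alarm if it rejects. Then go to sleep.
> 4. *Evict.* Whenever more than $k$ scales are awake at the start of a step, put all but the $k$ largest to sleep.

An awake scale holds one copy, and a sleeping scale holds nothing. Scale $s$ can use the lower threshold $A/s$ because it starts at most one confirmation every $s$ steps.

The main difficulty is that all scales read the same data. Their pilots are dependent, and they could stay awake together. We show that this is unlikely.

**Lemma 4.** *Fix $P\in\mathcal P$, $\nu\ge0$ and a scale $s$. There is an event $F$, determined by $X_{1:\nu}$ and the marks, with $P(F\mid\mathcal F_{\nu-H})\le4\Lambda^{-3}$. Outside $F$, whatever the observations after $\nu$:*

1. *no scale is due to run a confirmation at step $\nu+1$;*
2. *scale $s$ is not evicted during $(\nu,\nu+Gs]$.*

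**Theorem 2.** *For every test family and every $12\le k\le\Lambda$, NAP is an $A$-valid detector with $\lceil\log_2\Lambda\rceil+k$ copies. For every $Q$ and every $b$ such that $\max\{\sigma_Q,\tau_Q(A)/\Lambda\}\le b\le A/\Lambda^7$,*
$$J(Q)\le\tau_Q(A/b)+C\,\Lambda^{24/k}\Big(\frac{\Lambda}{k}+\log\Lambda\Big)\,b .$$

The leading term has constant one and is at most $\tau_Q(A)$. The algorithm knows neither $Q$ nor $b$. Besides the copies, it stores only a step counter and a constant number of counters per copy.

**Proof sketch.** We follow the smallest scale $s\ge b$. If left alone, it passes a pilot after $O(s/\lambda+hs)$ steps on average, and then confirms on fresh data. By Lemma 4, it is disturbed with probability $O(\Lambda^{-3})$. In that case BACKOFF raises the alarm after $O(\Lambda^3b)$ further steps on average.

## 5 Lower Bounds

In this section we show that neither algorithm can be substantially improved.

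**Theorem 3.** *For every integer $\ell\ge1$ there is a test family, with post-change laws $Q_1,Q_2,\dots$, such that $\sigma_{Q_b}=b$ and $\tau_{Q_b}(B)=\ell b$ for all $B$, and the following holds. Every $A$-valid $m$-copy detector satisfies*
$$\max_{b\le A}\frac{J(Q_b)}{b}\ \ge\ \max\Big\{\frac{A^{1/(2^{m+1}-1)}}{256},\ \frac{\log_2A}{528\,m}\Big\}.$$
*If the detector is deterministic, the left side is also at least $A^{1/(m+1)}/8$.*

Take $\ell=1$. The first bound shows that Theorem 1 is tight up to $O(\Lambda^2)$ for every $m$. The second shows that the term $b\Lambda/k$ in Theorem 2 is necessary when $k\ge\log\Lambda$.

To locate the threshold, fix $\kappa\ge1$ and call $Q$ *$\kappa$-regular* if
$$\sigma_Q\Lambda\le\kappa\,\tau_Q(A)\qquad\text{and}\qquad\tau_Q(A)\le A/(\kappa\Lambda^6).$$
The second condition only excludes changes whose delay is close to the false alarm time. For the first, recall Wald's bound $\tau_Q(A)\ge\log A/\mathrm{KL}(Q\|P)$, valid for every i.i.d. $P\in\mathcal P$. The first condition thus holds with constant $\kappa$ whenever $\sigma_Q=O(1/\mathrm{KL}(Q\|P))$ for one such $P$.

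**Corollary 1.** *Fix $\kappa\ge1$ and $\delta\in(0,1)$, and let $A\to\infty$.*

1. *With $(1+o(1))\log_2\log A$ copies, NAP achieves $J(Q)\le(1+o(1))\tau_Q(A)$, uniformly over all test families and all $\kappa$-regular $Q$.*
2. *For some test family, every $A$-valid detector with at most $(1-\delta)\log_2\log A$ copies has a $\kappa$-regular $Q$ with*
$$J(Q)\ge\frac{\exp((\log A)^\delta/4)}{256\,\Lambda}\,\tau_Q(A).$$

*Proof.* For the first part, apply Theorem 2 with $k=\lceil48\log\Lambda/\log\log\Lambda\rceil$ and $b=\kappa\tau_Q(A)/\Lambda$. Then $k=o(\log\Lambda)$ and $\Lambda^{24/k}\le\sqrt{\log\Lambda}=o(k)$. For the second part, note that an $A$-valid detector is $\sqrt A$-valid. Apply Theorem 3 with $\sqrt A$ in place of $A$ and with $\ell=\Lambda$. For large $A$, every $Q_b$ with $b\le\sqrt A$ is $\kappa$-regular. ∎

## 6 Applications

As an example, we consider a change in the mean of a sub-Gaussian stream in $\mathbb R^d$. Let $\mathcal P$ contain all laws with $\mathbb E[e^{\langle v,X_t\rangle}\mid X_{1:t-1}]\le e^{\|v\|^2/2}$ for all $v$ and $t$. Under $Q$, the variable $X_t-\mu$ satisfies the same bound for an unknown $\mu$. Let $I=\|\mu\|^2/2$.

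**Corollary 2.** *Fix $d$ and $\delta\in(0,1)$. There is an $A$-valid detector that stores $(1+o(1))\log_2\log A$ running sums, with their counters, and satisfies*
$$J(Q)\le(1+o(1))\frac{\log(AI)}{I}\qquad\text{uniformly over }A^{\delta-1}\le I\le1 .$$
*For $Q=\mathcal N(\mu,\mathrm{Id})$ in this range, every $A$-valid detector has $J(Q)\ge(1-o(1))\log(AI)/I$. This holds even if it knows $\mu$ and stores all the data.*

For weak signals this is smaller than the value $\log(A)/I$ that Proposition 1 gives. The gain comes from the threshold $A/s$.

**Other applications.** Theorems 1 and 2 use only Definition 1. They apply unchanged to betting tests for two-sample, independence or calibration monitoring. There, a copy may contain a trained model, which makes the number of copies the dominant cost.

## 7 Discussion

| Reduction | Live copies | Delay relative to $\tau_Q(A)$ |
|---|---|---|
| Restart at every step [8] | $t$ at step $t$ | at most $1$ |
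| Window of length $w$ [7, 18] | $w$ | controlled only for delays below $w$ |
| Geometric grid (cf. [6, 10]) | $\Theta(\log A)$ | $O(1)$ |
| Any deterministic reduction (Thm. 3) | $m$ | $\Omega(A^{1/(m+1)})$ in the worst case |
| BACKOFF (Thms. 1 and 3) | $m$ | $\widetilde\Theta(A^{1/(2^{m+1}-1)})$ in the worst case |
| NAP (Cor. 1) | $(1+o(1))\log_2\log A$ | $1+o(1)$ for regular $Q$ |

*Table 1: Reductions from sequential testing to change detection.*

Table 1 compares our detectors with existing reductions. Geometric grids are the closest general method. Theorem 3 shows that their size has the optimal order among deterministic reductions. The procedures of Lorden and Pollak [9] and Romano et al. [12] are not black-box, since they use the form of the likelihood.

Several of our ingredients have appeared elsewhere. Random restarts at dyadic scales are used in non-stationary bandits and reinforcement learning [1, 17], where the aim is to limit exploration. Letting a detector sleep is the basis of data-efficient change detection [3]. The recursion $f_{j+1}=f_j^2/r$ resembles the layered induction for balanced allocations [2]. What we add is the load-dependent admission rule, the analysis of pilots that share data across scales, and the matching lower bound.

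Our results have three limitations. The lower bound concerns reductions, and a detector that reads the raw data of a particular model may use less memory. The upper bounds average over the pre-change data and the coins, so they do not cover Lorden's worst-case delay criterion. Finally, the constants are not optimized, and the $o(1)$ terms decay slowly.

**Future developments.** Our copies do not use the pre-change observations. It would be interesting to extend the threshold to non-partitioned problems [13, 14], where the pre-change law must itself be learned.

## A False Alarms (Proof of Lemma 1)

Let $S(t)=P(T>t)$, which equals $1$ for $t\le0$. By (1) with $t=0$,
$$\mathbb E_PT=\sum_{x\ge0}S(x)\ge\int_0^\infty\Big(1-\frac{x+H}{4A}\Big)_+dx=\frac{(4A-H)^2}{8A}\ge A .$$

We prove the second claim by induction on $t$. It is trivial for $t\le0$. If $t-H<T\le t$, then $T>t-2H$ and some alarm has its origin in $(t-2H,t]$. By (1) and the induction hypothesis,
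$$S(t-H)-S(t)\le\frac{3H}{4A}S(t-2H)\le\frac3{16}S(t-H).$$
Hence $S(t-H)\le2S(t)$. ∎

## B Analysis of BACKOFF (Proofs of Lemmas 2 and 3 and Theorem 1)

We call a block that strictly contains $I$ an *ancestor* of $I$. A block has at most $\Lambda$ ancestors. We will use
$$L_0\le H,\qquad L_m\le1,\qquad L_{j-1}f_j=rL_j,\qquad \log(1/f_j)\le6\Lambda\quad(j\le m).$$
The last bound holds because $(2^m-1)\log r\le\max\{2\Lambda\log16,\ \log A\}$.

### B.1 Proof of Lemma 2

We use induction on $j$, for all blocks at once. The case $j=0$ is trivial. If $o(I)\ge j+1$, then some ancestor $I'$ has $o(I')=j$ and $U_{I'}\le q_j$. Since $o(I')$ is independent of $U_{I'}$, a union bound gives $\mathbb P(o(I)\ge j+1)\le\Lambda f_jq_j=f_{j+1}$. ∎

### B.2 Proof of Lemma 3

Whether a block is selected depends only on its coin and those of its ancestors. If it starts after $u$, they all start after $u-H$. This proves the first claim.

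Write $\tau=\tau_Q(A)$. If $\tau>L_0/4$, the clock alone gives $\mathbb E\Gamma_u\le16A\le64r\tau$. Otherwise, let $b\in[2\tau,4\tau)$ be a power of two, so that $b\le L_0$. Let $I_1,I_2,\dots$ be the blocks of length $b$ that start after $u$. Call $I_i$ a *hit* if it is selected and its copy rejects within it. Let $W$ be the index of the first hit. Then $\Gamma_u\le b(W+1)$, so it suffices to show that $\mathbb EW\le Cr\Lambda^2$.

**Step 1 (the median load).** Let $j^*$ be the least $j\ge1$ such that $j=m$ or $L_j<b$. Then $L_{j^*}\le b\le L_{j^*-1}$. A block $I_i$ with load $j<j^*$ is selected exactly when $U_{I_i}\le q_j$. By Markov's inequality, its copy rejects within $b$ steps with probability at least $1/2$.

For $x\ge1$, let $M_x$ be the least $j$ such that at least $x/2$ of $I_1,\dots,I_x$ have load at most $j$. Lemma 2 and Markov's inequality give $\mathbb P(M_x\ge j)\le2f_j$. Given the coins of all longer blocks, the loads are fixed and the hits are independent. Since $q_j$ is decreasing,
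$$\mathbb P(W>x)\le\sum_{j<j^*}2f_je^{-q_jx/4}+\mathbb P(M_x\ge j^*).\tag{2}$$

**Step 2 (blocking does not last).** Call $I_i$ *covered* if it has an ancestor $I'$ with $|I'|\le L_{j^*-1}$ and $U_{I'}\le q_0$. This has probability at most $\Lambda q_0\le1/4$. A block with load at least $j^*$ is covered, by its selected ancestor of load $j^*-1$.

Group $I_1,\dots,I_x$ according to the longest block of length at most $L_{j^*-1}$ that contains them. Each group has at most $K=L_{j^*-1}/b$ members. The numbers of covered blocks in different groups are independent, and the squared group sizes sum to at most $Kx$. By Hoeffding's inequality, more than $x/2$ blocks are covered with probability at most $e^{-x/(8K)}$. Therefore
$$\sum_{x\ge1}\mathbb P(M_x\ge j^*)\le\int_0^\infty\min\{2f_{j^*},e^{-x/(8K)}\}\,dx\le16Kf_{j^*}\log\frac e{f_{j^*}}\le16r(1+6\Lambda),$$
where we used $Kf_{j^*}=rL_{j^*}/b\le r$.

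**Step 3 (summing).** Summing (2) over $x$ and using $f_j/q_j=r\Lambda$, we get
$$\mathbb EW\le1+8mr\Lambda+16r(1+6\Lambda)\le Cr\Lambda^2 .\qquad∎$$

### B.3 Proof of Theorem 1

The origin of a clock alarm is its own step. The origin of any other alarm is the first step of its block. At most $\Lambda$ blocks start at each step. Given the past, each raises an alarm under $P$ with probability at most $q_0/A$. The left side of (1) is therefore at most
$$x\Big(\frac1{rA}+\frac1{16A}\Big)\le\frac x{8A},\tag{3}$$
and Lemma 1 applies. On $\{T>\nu\}$ we have $T-\nu\le\Gamma_\nu$, and $\Gamma_\nu$ is independent of $\mathcal F_{\nu-H}$. Thus
$$\mathbb E[(T-\nu)\mathbb I\{T>\nu\}]\le\mathbb E\Gamma_\nu\cdot P(T>\nu-H)\le2\,\mathbb E\Gamma_\nu\cdot P(T>\nu).$$
We conclude with Lemma 3 and $r\le16A^{1/(2^{m+1}-1)}$. Budgets above $\lceil\log_2\Lambda\rceil$ are covered because $r=16$ at that budget. ∎

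## C Analysis of NAP (Proofs of Lemma 4 and Theorem 2)

Assign to every block its score $\xi=\pm1$, whether or not the batch test is actually run on it. Let $\beta=\sqrt3/2$. Under $P$, the conditional mean of $3^{\xi/2}$ given the past is at most $\beta$. So for any $i$ consecutive blocks of one scale,
$$P(\text{their scores have a nonnegative sum}\mid\text{the past before them})\le\beta^i .\tag{4}$$
Since $\beta^5<1/2$, a pilot begun at a given block would pass with conditional probability at most $\beta^h\le\Lambda^{-9}$. For large $A$, every scale $s$ satisfies $(h+G+1)s\le H$.

### C.1 Proof of Lemma 4

At each scale, number the blocks so that block $0$ contains step $\nu+1$, and ignore indices that would precede step $1$. All blocks used below start after $\nu-H$. All probabilities are conditional on $\mathcal F_{\nu-H}$.

**Step 1 (old confirmations).** Let $F_1$ be the event that, at some scale, a pilot begun at one of the blocks $-(h+G),\dots,-h$ would pass. Then $P(F_1)\le\Lambda(G+1)\Lambda^{-9}\le2\Lambda^{-3}$. Outside $F_1$, the first claim holds.

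**Step 2 (old pilots).** For a scale $s'$ with scores $\xi_i$, define
$$Y_{s'}=\#\{2\le j\le h:\ \xi_{-j}+\dots+\xi_{-2}\ge0\}.$$
This variable lies in $[0,h]$ and depends only on the observations in $(\nu-(h+1)s',\ \nu-s']$. By (4), its mean given the earlier observations is at most $\beta/(1-\beta)<7$.

These time intervals are disjoint for scales whose ratio is at least $h+1$. Split the scales into $p=\lceil\log_2(h+1)\rceil$ classes according to their exponent modulo $p$. Within a class, the intervals are in chronological order when the scales are listed from largest to smallest. By the Azuma–Hoeffding inequality, the sum of $Y_{s'}-7$ over a class exceeds $\Lambda/p$ with probability at most $\exp(-2\Lambda/(ph)^2)$. Hence $F_2=\{\sum_{s'}Y_{s'}>8\Lambda\}$ satisfies, for large $A$,
$$P(F_2)\le p\exp(-2\Lambda/(ph)^2)\le\Lambda^{-3}.$$

**Step 3 (far scales).** Let $s'>Gs$. The window $(\nu,\nu+Gs]$ meets at most the blocks $0$ and $1$ of scale $s'$. Outside $F_1$, this scale can be awake in the window only in two cases. Either it woke at block $0$ or $1$, or it woke at a block $-j$ with $1\le j<h$ and $\xi_{-j}+\dots+\xi_{-1}>0$. In the second case, $j=1$ or $j$ is counted by $Y_{s'}$.

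This leaves at most $3+Y_{s'}$ possible blocks, determined by $X_{1:\nu}$. Call $s'$ *active* if one of them is marked. Given the data, the scales are active independently. Outside $F_2$, the expected number of active scales is at most $11\lambda\Lambda$. Let $F_3$ be the event that at least $k/2$ scales are active. By the Chernoff bound,
$$P(F_3\setminus F_2)\le(22e\lambda\Lambda/k)^{k/2}\le\theta^{-k/2}\le\Lambda^{-6}.$$

**Step 4 (near scales).** There are at most $\log G/\log\theta\le5k/12$ scales in $(s,Gs]$. Outside $F=F_1\cup F_2\cup F_3$, fewer than $k$ scales larger than $s$ are therefore awake at any point of the window. So $s$ is not evicted. Finally, $P(F)\le4\Lambda^{-3}$. ∎

### C.2 Proof of Theorem 2

**Step 1 (validity).** The origin of a confirmation alarm is the first step of its pilot. Given the past, a block of scale $s$ originates such an alarm under $P$ with probability at most $\Lambda^{-9}s/A$. At most $x/s+1$ blocks of scale $s$ start in $(t,t+x]$. Summing over the scales gives at most $\Lambda^{-8}(x+H)/A$. Together with (3), this proves (1), so Lemma 1 applies.

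**Step 2 (an undisturbed scale).** Fix $P$ and $\nu$, and work under $P_{\nu,Q}$. Since $1\le b\le A/\Lambda^7$ and $\theta\le\Lambda$, there is a scale $s\in[b,\theta b)$.

Consider a virtual version of scale $s$ that is never evicted. It starts from the real state at the end of step $\nu$, except that a pending or running confirmation is replaced by sleep. Let $\nu+V$ be the first step after $\nu$ at which it passes a pilot. Let $N$ be the stopping time of a copy of $N(A/s)$ started at step $\nu+V+1$. Put $D=V+N$.

Within $hs$ steps, the virtual scale either passes a pilot or is asleep at a block boundary. From then on it makes i.i.d. attempts, each lasting at most $1/\lambda+h$ blocks on average. Since $s\ge\sigma_Q$, each score is $+1$ with probability at least $3/4$. Such a random walk stays positive forever with probability at least $1/2$. By Wald's identity,
$$\mathbb E[V\mid\mathcal F_\nu]\le s(3h+2/\lambda).$$
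Since $\nu+V$ is a stopping time, $\mathbb E[N\mid\mathcal F_\nu]=\tau_Q(A/s)\le\tau_Q(A/b)$. Therefore
$$\mathbb E[D\mid\mathcal F_\nu]\le\tau_Q(A/b)+C\theta^2(\Lambda/k+\log\Lambda)\,b.\tag{5}$$
We also have $\tau_Q(A/s)\le\Lambda s$ and $1/\lambda\le5\Lambda^2$, so $\mathbb E[D\mid\mathcal F_\nu]\le C\Lambda^2s$. By Markov's inequality, $F'=\{D>Gs\}$ has probability at most $C\Lambda^{-3}$ given $\mathcal F_\nu$.

**Step 3 (falling back on BACKOFF).** Let $F$ be the event of Lemma 4. Outside $F\cup F'$, the real scale agrees with the virtual one and raises an alarm at step $\nu+D$. On $\{T>\nu\}$ we thus have
$$T-\nu\le D+\mathbb I\{F\cup F'\}\,\Gamma_{\nu+D}.$$

Fix $u\ge\nu$ and consider the event $(F\cup F')\cap\{\nu+D=u\}\cap\{T>\nu-H\}$. It is determined by $X_{1:u}$, the marks, and the coins of BACKOFF up to step $\nu-H$. By Lemma 3 it is independent of $\Gamma_u$, and $\mathbb E\Gamma_u\le C\Lambda^2\tau_Q(A)\le C\Lambda^3b$. Summing over $u$ and applying Lemma 1,
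$$\mathbb E\big[\mathbb I\{T>\nu\}\,\mathbb I\{F\cup F'\}\,\Gamma_{\nu+D}\big]\le C\Lambda^3b\cdot\Lambda^{-3}\,P(T>\nu-H)\le Cb\,P(T>\nu).$$
Combining this with (5) and $\theta^2\le4\Lambda^{24/k}$ proves the theorem. ∎

## D Lower Bounds (Proof of Theorem 3)

**The instance.** Observations are nonnegative integers. Under the only pre-change law they are all $0$, and under $Q_b$ they are all $b$. The batch test $\phi_s$ rejects if its observations share a common value in $[1,s]$. The rule $N(B)$ stops at time $\ell b$ if its first $\ell b$ observations all equal some $b\ge1$, and otherwise never stops. This is a test family with the stated $\sigma_{Q_b}$ and $\tau_{Q_b}$. After a change to $Q_b$, a copy can reject only if it started after the change and has read at least $b$ observations.

Let $\rho^*=\max_{b\le A}J(Q_b)/b$, which we may assume finite. Since $\rho^*\ge J(Q_1)\ge1$, the integer $\rho=\lceil\rho^*\rceil$ is at most $2\rho^*$.

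**Step 1 (the silent execution).** For fixed coins, consider the execution in which no copy rejects. Its alarm time $T_0$ has mean at least $A$. Choose an integer $n$ such that $T_1=\min\{T_0,n\}$ has mean $Z\ge A/2$. A *run* is the interval of steps in $[1,T_1]$ during which one copy is stored in this execution. Each step lies in at most $m$ runs.

For $0\le\nu<T_1$, let $\nu+g_b(\nu)$ be the first step after $\nu$ that starts a run of length at least $b$, or $T_1$ if there is none.

Suppose that the change to $Q_b$ occurs at $\nu<T_1$. We claim that $T-\nu\ge g_b(\nu)$. This is clear if $T\ge T_1$. Otherwise some copy rejects by step $T$, and the execution is silent until the first such rejection. The rejecting copy then gives a run of length at least $b$ that starts in $(\nu,T]$, which proves the claim.

Hence $\mathbb E[g_b(\nu)\mathbb I\{\nu<T_1\}]\le\rho b\,\mathbb P(T_0>\nu)$ for $b\le A$. Summing over $\nu<n$,
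$$\mathbb E\sum_{\nu<T_1}g_b(\nu)\le\rho bZ.\tag{6}$$

**Step 2 (empty cells).** A *cell* of length $w$ is an interval $\{a+1,\dots,a+w\}\subseteq[1,T_1]$. The *mass* of a random family of disjoint cells is its expected total length divided by $Z$. If $w\le A/4$, cutting $[1,T_1]$ into consecutive cells of length $w$ gives a family of mass at least $1-w/Z\ge1/2$.

For even $w$, call a cell *$b$-empty* if no run of length at least $b$ starts in its first half. In that case $g_b(a+i)>w/2-i$ for $0\le i<w/2$, and these terms sum to at least $w^2/8$. By (6), in any family of disjoint cells of length $w$,
$$\text{the }b\text{-empty cells have mass at most }8\rho b/w.\tag{7}$$

**Step 3 (filling the slots).** Let $R=128\rho$ and suppose that $R^{2^{m+1}-1}\le A$. Define
$$\pi_j=\tfrac12R^{1-2^j},\qquad w_{m+1}=1,\qquad w_j=\frac{32\rho}{\pi_j}\,w_{j+1}=\tfrac12R^{2^j}w_{j+1}.$$
The lengths $w_0,\dots,w_m$ are even integers, and $w_0=2^{-m-1}R^{2^{m+1}-1}\le A/4$.

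We show by induction that, for each $j\le m+1$, there is a family of disjoint cells of length $w_j$ with two properties. Its mass is at least $\pi_j$, and each of its cells is contained in $j$ runs that start before the cell. Step 2 gives the case $j=0$.

Given the family for $j\le m$, take $b=2w_{j+1}$. By (7), its $b$-empty cells have mass at most $\pi_j/2$. In each remaining cell, pick a run of length at least $b$ that starts at a step $t$ in the first half. Keep the subcell $\{t+1,\dots,t+w_{j+1}\}$. It lies in the $j$ old runs and in the new one. The new run differs from the old ones because it starts inside the old cell. The subcells have mass at least
$$\frac{\pi_j}2\cdot\frac{w_{j+1}}{w_j}=\frac{\pi_j^2}{64\rho}=\pi_{j+1}.$$

For $j=m+1$, some step lies in $m+1$ runs with positive probability, which is impossible. Hence $256\rho^*\ge R>A^{1/(2^{m+1}-1)}$.

**Step 4 (average load).** Let $b\le A/(128\rho)$ be a power of two, and cut $[1,T_1]$ into cells of length $w=32\rho b$. By (7), the cells that are not $b$-empty have mass at least $1/4$. So the expected number of runs of length at least $b$ is at least $Z/(128\rho b)$.

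The length of a run is at least the sum of $b/2$ over the powers of two $b$ not exceeding it. The total length of all runs is at most $mT_1$. Summing over $b$,
$$mZ\ge\frac{Z}{256\rho}\log_2\frac A{128\rho}.$$
Since $\log_2(128\rho)\le8\rho$, we obtain $\log_2A\le264\rho m\le528\rho^*m$.

**Step 5 (deterministic detectors).** Here $T_0\ge A$, and we may take $T_1=\lceil A\rceil$. We have $g_b(\nu)\le\rho b$ for every $\nu<T_1$, so no cell of length $2\rho b$ is $b$-empty. Suppose that $(4\rho)^{m+1}\le A$. Repeat the nesting of Step 3 from a single cell, with $w_j=(4\rho)^{m+1-j}$. This again produces $m+1$ simultaneous runs. Hence $8\rho^*\ge4\rho>A^{1/(m+1)}$. ∎

## E Applications (Proof of Corollary 2)

Let $S_t$ be the sum of the first $t$ observations read by a copy. Both tests below store only $t$ and $S_t$.

**The batch test.** Let $\phi_s=\mathbb I\{\|S_s\|^2\ge4ds\}$. We have $\mathbb E_P\|S_s\|^2\le ds$, also conditionally on the past, and $\mathbb E_Q\|S_s-s\mu\|^2\le ds$. By Markov's inequality, the level is at most $1/4$ and $\sigma_Q\le\lceil8d/I\rceil\le9d/I$.

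**The sequential test.** We stitch normal mixtures, a standard construction [5]. Let $\epsilon=1/\Lambda$ and $\psi_t=2\log(2+\log_2t)+\frac d2\log(1+2/\epsilon)$. Define
$$N(B)=\min\{t\ge1:\ \|S_t\|^2\ge2(1+\epsilon)\,t\,(\log B+\psi_t)\}.$$
For $c>0$, average $e^{\langle v,S_t\rangle-t\|v\|^2/2}$ over $v\sim\mathcal N(0,\mathrm{Id}/c)$. This shows that
$$(1+t/c)^{-d/2}\exp\big(\|S_t\|^2/(2(t+c))\big)$$
is a nonnegative supermartingale under $P$, with initial value $1$. A rejection at $t\in[2^j,2^{j+1})$ forces the supermartingale with $c=\epsilon2^j$ to reach $B(j+2)^2$. By Ville's inequality and a union bound over $j\ge0$, the level is at most $1/B$.

Fix $\eta\in(0,1/2)$, let $A^\delta\le B\le A$, and put $t_0=\lceil(1-\eta)^{-3}\log(B)/I\rceil$. We have $\psi_{t_0}=O(\log\Lambda)=o(\log B)$, and $\psi_t/t$ is decreasing for $t\ge2$. So for large $A$ and $t\ge t_0$, the event $N(B)>t$ implies $\|S_t\|<(1-\eta)t\|\mu\|$. Under $Q$ this has probability at most $e^{-\eta^2tI}$. Thus $\tau_Q(B)\le t_0+1/(\eta^2I)$. Since $\eta$ is arbitrary,
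$$\tau_Q(B)\le(1+o(1))\log(B)/I,$$
uniformly in $B$ and $I$.

**Upper bound.** Apply Theorem 2 with $k$ as in Corollary 1 and $b=9d/I$, which is admissible for large $A$. The leading term is at most $\tau_Q(AI)\le(1+o(1))\log(AI)/I$. The other term is $o(\Lambda/I)$, and $\log(AI)\ge\delta\log A$.

**Lower bound.** We use the change-of-measure argument of Lai [7]. Let $P$ be i.i.d. standard Gaussian, $z=\log(AI)$, and $t=\lfloor(1-2\eta)z/I\rfloor$. Some multiple $\nu$ of $t$ with $P(T>\nu)>0$ satisfies $P(T\le\nu+t\mid T>\nu)\le2t/A$. Otherwise we would have $\mathbb E_PT\le A/2$.

Under $P_{\nu,Q}$, the log-likelihood ratio of $X_{\nu+1},\dots,X_{\nu+t}$ is $\mathcal N(tI,2tI)$ and independent of $\{T>\nu\}$. Split according to whether it exceeds $(1-\eta)z$, and use Chebyshev's inequality when it does. This gives
$$P_{\nu,Q}(T\le\nu+t\mid T>\nu)\le e^{(1-\eta)z}\,\frac{2t}A+\frac2{\eta^2z}\le2ze^{-\eta z}+\frac2{\eta^2z}=o(1).$$
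Hence $J(Q)\ge(1-o(1))t$. Since $\eta$ is arbitrary, the claim follows. ∎
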